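\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\oPhi}{\overline{\Phi}}
\newcommand{\tc}{\theta_{\mathrm{c}}}
\newcommand{\yc}{y_{\mathrm{c}}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\simP}{\stackrel{\PP}{\sim}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofof}[1]{\noindent{\bf Proof of #1.}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
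\newtheorem{Pro}[Lem]{Proposition.}

\begin{document}

\begin{center}
{\bfseries\Large Upper large deviations and condensation for aggregation of random coefficient INAR(1) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the upper tail of the sum of $N$ independent stationary INAR(1) processes with Poisson innovations over $n$ time points. Given the coefficients, we find the probability of every value above the mean with relative error $O(1/n)$, uniformly in the value, in $N$ and in the coefficients. If the coefficients are independent copies of $\alpha\in(0,1)$, then the logarithm of the conditional tail passes from a Gaussian to a Poissonian form at a level determined by the variance and a single autocovariance. The passage is a sharp phase transition for all growth rates of $N$ and $n$ if and only if $1/(1-\alpha)$ is unbounded and in the domain of attraction of the normal law. For a density $\psi(x)(1-x)^\beta$ with $\psi(1-)\in(0,\infty)$ this means $\beta\geq1$. For such densities with $\beta>0$ we also describe deviations of order $nN$. They are produced by one process if $N=o(n^{1+\beta})$. Their time profile is flat on both sides of the growth rate $N\asymp n^{2(1+\beta)/(2+\beta)}$, but not at this rate.
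\end{abstract}

\section{Introduction}

Aggregation theory asks how the dynamics of many individual units show up in their total. Robinson \cite{Rob} and Granger \cite{Gra} observed that a sum of AR(1) processes with random coefficients can have long memory. Pilipauskait\.e and Surgailis \cite{PilSur} summed such processes over time as well, and found that the limit depends on how the number of units compares with the time scale. Innovations with infinite variance were treated by Pilipauskait\.e, Skorniakov and Surgailis \cite{PilSkoSur}. The corresponding theory for counts is due to Barczy, Ned\'enyi and Pap \cite{BNP1,BNP2} and Ned\'enyi and Pap \cite{NedPap}.

These works describe typical fluctuations. Our aim is to determine, for the count model, how likely the aggregate is to be unusually large, and how this happens when it does.

We write $\ZZ_+$, $\NN$ and $\RR_+$ for the non-negative integers, the positive integers and the non-negative reals. Let $\alpha^{(j)}$, $j\in\NN$, be independent copies of a random variable $\alpha\in(0,1)$. Given these coefficients, let $(X^{(j)}_k)_{k\in\ZZ_+}$, $j\in\NN$, be independent stationary INAR(1) processes,
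\[
 X_k^{(j)}=\alpha^{(j)}\circ X^{(j)}_{k-1}+\varepsilon^{(j)}_k,\qquad k\in\NN .
\]
Here $\circ$ is binomial thinning, and the innovations are independent Poisson variables with mean $\lambda\in(0,\infty)$. Thus $X_k^{(j)}$ counts the individuals in unit $j$, each of whom remains for a further step with probability $\alpha^{(j)}$. We consider
\begin{equation}\label{S}
 S_t=S_t^{(N,n)}:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}
 \Bigl(X_k^{(j)}-\frac{\lambda}{1-\alpha^{(j)}}\Bigr),\quad t\in[0,1],\qquad S:=S_1 .
\end{equation}
The papers on joint aggregation cited above assume that $\alpha$ has a density
\begin{equation}\label{dens}
 \psi(x)(1-x)^\beta,\quad x\in(0,1),\qquad\text{where }\beta>-1,\quad
 \lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty).
\end{equation}
The iterated limits of \eqref{S} for $\beta\ne1$ are given in \cite{BNP1}, and some simultaneous limits for $\beta\leq0$ in \cite{BNP2}. For $\beta=1$, it is shown in \cite{NedPap} that both iterated limits are Brownian. The squared normalization is $2\lambda\psi_1nN\log n$ if $N\to\infty$ first, and $\lambda\psi_1nN\log N$ if $n\to\infty$ first.

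A population keeps its coefficients forever, so its risk of a large value is measured by the conditional probability $\PP_\alpha$ given all the coefficients. Theorem \ref{exact} gives this risk up to a factor $1+O(n^{-1/2})$, at every level above the mean and with no assumption on $N$ or the coefficients.

The exponent has a simple structure. Let $\sigma^2$ be the conditional variance of $S$, let $r(n)$ be the conditional autocovariance of $\sum_{j\leq N}X^{(j)}$ at lag $n$, and put
\begin{equation}\label{crit}
 \rho:=\frac{\sigma^2}{n^2r(n)},\qquad \tc:=\frac{1+\log\rho}{n},\qquad \yc:=\sigma^2\tc .
\end{equation}
By Theorem \ref{regimes}, for every distribution of $\alpha$ and however $N,n\to\infty$,
\[
 -\log\PP_\alpha(S\geq y)\sim
 \begin{cases}
  y^2/(2\sigma^2), & \sigma\ll y\ll\yc,\\[1mm]
  (y/n)\log\bigl(y/(nr(n))\bigr), & y\gg\yc .
 \end{cases}
\]
We call the transition at $\yc$ \emph{sharp} if
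\begin{equation}\label{sharp}
 \frac{-\log\PP_\alpha(S\geq x\yc)}{\sigma^2\tc^2}\to h(x):=
 \begin{cases} x^2/2, & 0<x\leq1,\\ x-1/2, & x>1.\end{cases}
\end{equation}
Theorem \ref{iff} states that \eqref{sharp} holds in probability for all growth rates if and only if $1/(1-\alpha)$ is unbounded and in the domain of attraction of the normal law. Under \eqref{dens}, the case $\beta=1$ of \cite{NedPap} is therefore exactly the boundary of this phenomenon.

Under \eqref{dens} with $\beta>0$ we further prove that, in probability and for all growth rates,
\[
 -\log\PP_\alpha(S\geq xnN)\sim xN\Bigl(n\min_{j\leq N}(1-\alpha^{(j)})+\beta\log n\Bigr),\qquad x>0 .
\]
The two terms balance at $N\asymp(n/\log n)^{1+\beta}$. Section \ref{COND} exhibits two more critical rates. The most persistent unit produces the whole deviation if $N\ll n^{1+\beta}$, and a vanishing part of it if $N\gg n^{1+\beta}$. The excess is spread evenly over time, except when $N\asymp n^{2(1+\beta)/(2+\beta)}$. All three rates are present also for $\beta>1$, where the two iterated limits coincide. None of this occurs for AR(1) processes with Gaussian innovations, whose aggregate is conditionally Gaussian. Under \eqref{dens}, the difference between the two models disappears from the tail once the coefficients are averaged out (Theorem \ref{annealed}). We do not treat lower tails or non-Poisson innovations.

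Our starting point is the generating function found in \cite{BNP1}. We apply the saddlepoint method of Daniels \cite{Dan}; see Jensen \cite{Jen} for uniform versions, and Chaganty and Sethuraman \cite{ChaSet} for general sequences. The point here is uniformity over all coefficients. Large deviations for one branching process with immigration and fixed parameters were obtained by Yu, Wang and Chen \cite{YuWanChe}. A linear rate with a speed given by the logarithm of a tail is known for homogeneous $\mathrm{M}/\mathrm{G}/\infty$ input from Parulekar and Makowski \cite{ParMak} and Duffield \cite{Duf}, and it corresponds to our term $\beta\log n$. Condensation on the slowest unit is familiar in disordered particle systems, see Evans \cite{Eva} and Krug and Ferrari \cite{KruFer}. We know of no earlier large deviation result for \eqref{S}.

\section{Large deviations for aggregation of INAR(1) processes with given coefficients}
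\label{FIX}

In this section the coefficients are arbitrary numbers $a_1,\dots,a_N\in(0,1)$, $n\geq2$, and we write $\PP$ for $\PP_\alpha$. The positive constants $c$, $C$ depend only on $\lambda$. The standard normal density and tail are denoted by $\varphi$ and $\oPhi$. For $d\in\RR_+$ put
\[
 \tau_j:=\frac1{1-a_j},\qquad r_j(d):=\lambda\tau_ja_j^d,\qquad
 \sigma_j^2:=\sum_{k,k'=1}^nr_j(|k-k'|).
\]
Then $r=\sum_jr_j$ and $\sigma^2=\sum_j\sigma_j^2\geq\lambda n$. Let $p_j:=\sigma_j^2/\sigma^2$. The index $*$ refers to a unit with the largest coefficient. We have
\begin{equation}\label{var}
 \sigma_j^2=\lambda n\tau_j(2\tau_j-1)-2\lambda a_j\tau_j^3(1-a_j^n),\qquad
 \frac1{2\ee}\leq\frac{\sigma_j^2}{\lambda n\tau_j\min(n,\tau_j)}\leq2,
\end{equation}
where the lower bound comes from the terms with $|k-k'|\leq\tau_j-1$.

A \emph{stay} is a triple $\omega=(j,k_1,k_2)$ with $j\leq N$ and $1\leq k_1\leq k_2\leq n$. Its length is $|\omega|:=k_2-k_1+1$. Let $Z_\omega$ be the number of individuals of unit $j$ whose times of presence in $\{1,\dots,n\}$ are exactly $k_1,\dots,k_2$. The following statement is a form of Proposition 2.1 of \cite{BNP1}. It also follows by classifying the initial individuals and the immigrants according to their times of departure.

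\begin{Pro}\label{rep}
The $Z_\omega$ are independent Poisson variables with means
\[
 m_\omega=\lambda a_j^{k_2-k_1}(1-a_j)^{1-\bone_{\{k_1=1\}}-\bone_{\{k_2=n\}}},
\]
and $S=\sum_\omega|\omega|(Z_\omega-m_\omega)$.
\end{Pro}

The stays of length $\ell$ in unit $j$ have total mean
\begin{equation}\label{Pi}
 \Pi_j(\ell)=\lambda a_j^{\ell-1}\bigl(2+(n-\ell-1)(1-a_j)\bigr),\quad \ell<n,\qquad
 \Pi_j(n)=\lambda\tau_ja_j^{n-1}.
\end{equation}
Let $\Pi:=\sum_j\Pi_j$. The stays of unit $j$ containing both $k$ and $k+d$ have total mean $r_j(d)$. Summing over $k$ gives
\begin{equation}\label{count}
 \sum_{\ell=1}^n(\ell-d)_+\Pi_j(\ell)=(n-d)r_j(d),\qquad d=0,\dots,n .
\end{equation}
Since $z^\ell-1=\ell(z-1)+(z-1)^2\sum_{d\geq1}(\ell-d)_+z^{d-1}$, it follows that
\begin{equation}\label{Lambda}
\begin{split}
 \Lambda(\theta)&:=\log\EE(\ee^{\theta S})=\sum_{\ell=1}^n\Pi(\ell)(\ee^{\theta\ell}-1-\theta\ell)\\
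 &=nr(0)(\ee^\theta-1-\theta)+4\sinh^2(\theta/2)\sum_{d=1}^{n-1}(n-d)r(d)\ee^{\theta d}.
\end{split}
\end{equation}
Let $\PP_\theta$ have density $\ee^{\theta S-\Lambda(\theta)}$ with respect to $\PP$. Under $\PP_\theta$ the $Z_\omega$ are independent Poisson variables with means $m_\omega\ee^{\theta|\omega|}$. The key fact is that, for all $\theta\geq0$, every unit behaves like a sum of at least $cn$ comparable terms.

\begin{Lem}\label{key}
Let $n\geq8$, $\theta\geq0$, $s^2:=\Lambda''(\theta)$ and $R(t):=\sum_\ell\Pi(\ell)\ee^{\theta\ell}(1-\cos\ell t)$. Then
\[
 \Lambda^{(4)}(\theta)\leq\frac{Cs^4}{n},\qquad \Lambda'''(\theta)\leq\frac{Cs^3}{\sqrt n},\qquad
 R(t)\geq c\min(s^2t^2,n),\quad |t|\leq\pi .
\]
\end{Lem}

\proofof{Lemma \ref{key}}
We use the inequality
\[
 \sum_{\ell=1}^m(1-\cos\ell t)\geq cm\min(1,m^2t^2),\qquad m\in\NN,\quad|t|\leq\pi .
\]
For $m|t|\leq\pi$ it follows from $1-\cos\ell t\geq2\ell^2t^2/\pi^2$. Otherwise it follows from $\sum_{\ell\leq m}\cos\ell t\leq\pi/(2|t|)\leq m/2$.

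Fix $j$. Put $q:=a_j\ee^\theta$, $\nu(\ell):=\Pi_j(\ell)\ee^{\theta\ell}$ and $v_j:=\sum_\ell\ell^2\nu(\ell)$, and let $R_j$ be the part of $R$ due to unit $j$. We claim that, for some $L\in[1,n]$ and an absolute constant $C_0\geq1$,
\begin{equation}\label{three}
 \sum_\ell\ell^4\nu(\ell)\leq C_0L^2v_j,\qquad v_j\geq cnL^2,\qquad R_j(t)\geq cn\min(1,L^2t^2).
\end{equation}
If $q\geq1-4/n$, then $\nu(\ell)\geq2\lambda q^{\ell-1}\geq c$ for all $\ell<n$, and \eqref{three} holds with $L=n$.

If $q<1-4/n$, take $L:=1/(1-q)<n/4$ and $B:=\lambda\ee^\theta n(1-a_j)$. As $1-a_j\geq1/L>4/n$, we have $BL\geq\lambda n$, and \eqref{Pi} gives
\[
 \nu(\ell)\geq\frac B{2\ee}\quad(\ell\leq L),\qquad \nu(\ell)\leq2Bq^{\ell-1}\quad(\ell<n),\qquad
 \nu(n)\leq\frac{BL^2}{n}\,\ee^{1-n/L}.
\]
The first bound shows that $v_j$ and $R_j(t)$ are at least absolute multiples of $BL^3$ and $BL\min(1,L^2t^2)$, respectively. The other two show that $\sum_\ell\ell^4\nu(\ell)$ is at most an absolute multiple of $BL^5$. This proves \eqref{three}.

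Now $\Lambda^{(4)}(\theta)\leq C\sum_jv_j^2/n\leq Cs^4/n$, and the bound on $\Lambda'''$ follows by the Cauchy--Schwarz inequality. If $C_0L^2t^2\leq1$, then $R_j(t)\geq v_jt^2/2-C_0L^2v_jt^4/24\geq v_jt^2/4$. Otherwise $R_j(t)\geq cn$. Hence $R(t)\geq c\sum_j\min(v_jt^2,n)\geq c\min(s^2t^2,n)$.
\proofend

Call $y\geq0$ \emph{admissible} if $y+nr(0)$ is an integer, that is, if $y$ is a possible value of $S$. Given $y$, define $\theta\geq0$, $s>0$ and $I$ by
\begin{equation}\label{saddle}
 \Lambda'(\theta)=y,\qquad s^2=\Lambda''(\theta),\qquad
 I=\theta y-\Lambda(\theta)=\sup_{u\geq0}\,(uy-\Lambda(u)).
\end{equation}

\begin{Thm}\label{exact}
There are $n_0$ and $C$, depending only on $\lambda$, such that for all $n\geq n_0$, $N\in\NN$, $a_1,\dots,a_N\in(0,1)$ and admissible $y$,
\begin{align*}
 \PP(S=y)&=\frac{\ee^{-I}}{\sqrt{2\pi}\,s}\,(1+\epsilon_1), & |\epsilon_1|&\leq\frac Cn,\\
 \PP(S\geq y)&=\frac{\ee^{-I}}{\sqrt{2\pi}\,s}\sum_{m=0}^\infty\ee^{-\theta m-m^2/(2s^2)}\,(1+\epsilon_2), & |\epsilon_2|&\leq\frac C{\sqrt n}.
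\end{align*}
\end{Thm}

\proofof{Theorem \ref{exact}}
For integer $m$ we have $\PP(S=y+m)=\ee^{-I-\theta m}\PP_\theta(S=y+m)$ and
\[
 s\,\PP_\theta(S=y+m)=\frac1{2\pi}\int_{-\pi s}^{\pi s}\ee^{-\ii um/s}\chi(u)\,\dd u,\qquad
 \chi(u):=\EE_\theta\bigl(\ee^{\ii u(S-y)/s}\bigr).
\]
Since $s^2\geq\lambda n$, we may assume that $\pi s\geq n^{1/7}$. For $|u|\leq n^{1/7}$, Taylor's formula and Lemma \ref{key} give
\[
 \chi(u)=\ee^{-u^2/2}\Bigl(1-\frac{\ii u^3\Lambda'''(\theta)}{6s^3}+O\Bigl(\frac{u^4+u^6}{n}\Bigr)\Bigr).
\]
On the remaining range $|\chi(u)|=\ee^{-R(u/s)}$ with $R(u/s)\geq cn^{2/7}$. This range can be arbitrarily long, so we need one more estimate. Some $\ell\leq n$ satisfies $W:=\Pi(\ell)\ee^{\theta\ell}\geq s^2/n^3$, whence
\[
 s\int_{-\pi}^\pi\ee^{-R(t)/2}\,\dd t\leq s\int_{-\pi}^\pi\ee^{-W(1-\cos\ell t)/2}\,\dd t
 \leq\frac{Cs}{\sqrt W}\leq Cn^{3/2}.
\]
Thus the remaining range contributes at most $Cn^{3/2}\exp(-cn^{2/7})$. Consequently,
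\begin{equation}\label{llt}
 s\,\PP_\theta(S=y+m)=\varphi(m/s)+O(n^{-1/2})
\end{equation}
uniformly in $m$. For $m=0$ the cubic term integrates to zero and the error is $O(1/n)$. This is the first assertion.

For the second, we compare $\sum_{m\geq0}\ee^{-\theta m}\PP_\theta(S=y+m)$ with
\[
 G:=\frac1s\sum_{m\geq0}\ee^{-\theta m}\varphi(m/s).
\]
If $\theta s\geq1$, the terms with $m\leq1/\theta$ give $G\geq c/(s(1-\ee^{-\theta}))$, and \eqref{llt} yields the claim. If $\theta s<1$, the terms with $m\leq s$ give $G\geq c$. By the Berry--Esseen theorem, applied to convolution roots, the Kolmogorov distance of $(S-y)/s$ under $\PP_\theta$ from the standard normal law is at most $C\Lambda'''(\theta)/s^3$. So all partial sums of $\PP_\theta(S=y+m)-\varphi(m/s)/s$, $m\geq0$, are $O(n^{-1/2})$. Summation by parts finishes the proof.
\proofend

After increasing $n_0$, the bounds on $G$ also give
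\begin{equation}\label{twosided}
 \frac{c\,\ee^{-I}}{1+\theta s}\leq\PP(S\geq y)\leq\ee^{-I}.
\end{equation}
In the rest of this section, limits are taken along an arbitrary sequence of models with $n\to\infty$. The number $N$, the coefficients and $y$ may vary freely.

\begin{Lem}\label{cons}
{\rm(i)} For large $n$ we have $\PP(S\geq y)\leq\ee^{2-y/\sigma}$ for all $y\geq0$. Moreover, $\PP(S\geq y)\sim\oPhi(y/\sigma)$ uniformly in $0\leq y\leq\sigma^{11/10}$.

{\rm(ii)} If $y$ is admissible and $y/\sigma\to\infty$, then $-\log\PP(S\geq y)\sim I$.

{\rm(iii)} In the situation of {\rm(ii)}, let $Y=\sum_\omega f(\omega)(Z_\omega-m_\omega)$ with $0\leq f(\omega)\leq|\omega|$. Then $\EE\bigl(|Y-\EE_\theta Y|\,\big|\,S\geq y\bigr)=o(y)$.
\end{Lem}

\proofof{Lemma \ref{cons}}
By Lemma \ref{key} and $\Lambda'''\leq n\Lambda''$, the decreasing function $(\Lambda'')^{-1/2}$ is Lipschitz on $\RR_+$ with constant
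\[
 \delta:=\min(Cn^{-1/2},n/\sigma)\leq C\sigma^{-1/3}.
\]
This is self-concordance in the sense of Nesterov and Nemirovskii \cite{NesNem}. Assume $\delta\leq1/2$ and put $z:=\theta s$. Then $\Lambda''\leq4s^2$ on $[\theta,\theta+1/s]$, so
\begin{equation}\label{step}
 \Lambda(\theta+1/s)-\Lambda(\theta)-\Lambda'(\theta)/s\leq2 .
\end{equation}

(i) For $\theta=0$, \eqref{step} says that $\Lambda(1/\sigma)\leq2$, which gives the inequality. Next let $y=x\sigma$ be admissible with $x\leq\sigma^{1/10}+1$, so that $\delta(1+x)^3\to0$. Since $\theta\leq x/\sigma$, we have $\Lambda''=\sigma^2(1+O(\delta x))$ on $[0,\theta]$. Hence $z=x+o(1)$ and $I=x^2/2+o(1)$. Comparison with an integral gives
\[
 G=\ee^{z^2/2}\,\oPhi(z)+O(1/\sigma)\sim\ee^{x^2/2}\,\oPhi(x),
\]
and Theorem \ref{exact} applies. Rounding $y$ up to an admissible value changes $\oPhi(y/\sigma)$ only by a factor $1+o(1)$ in this range.

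(ii) We have $y/\sigma-2\leq I=\int_0^\theta u\Lambda''(u)\,\dd u\leq z^2/2$, so $I\to\infty$ and $z\to\infty$. Further,
\begin{equation}\label{back}
 \Lambda''(\theta-u)\geq\frac{s^2}{(1+\delta su)^2},\qquad0\leq u\leq\theta .
\end{equation}
Using this for $u\leq1/s$, we get $I\geq4(z-1)/9$. Now apply \eqref{twosided}.

(iii) We first show that $y/s\geq cz^{1/8}$. Integrating \eqref{back} gives $y/s\geq z/(1+\delta z)$, which suffices if $z\leq n^4$. By \eqref{Lambda} we also have $s^2\leq\sigma^2+ny\leq y(1+n\theta)/\theta$ and $s^2\geq\sigma^2\ee^\theta\geq\theta^2$. Hence $y/s\geq z/(1+n\sqrt z)$, which suffices if $z\geq n^4$.

Since $0\leq f(\omega)\leq|\omega|$, both numbers $\log\EE_\theta\exp(\pm(Y-\EE_\theta Y)/s)$ are at most the left-hand side of \eqref{step}. By \eqref{twosided}, the density of $\PP(\,\cdot\mid S\geq y)$ with respect to $\PP_\theta$ is at most $C(1+z)$. By Jensen's inequality, the expectation in question is at most $s\log(C(1+z))=o(y)$.
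\proofend

We turn to the quantities in \eqref{crit}. By \eqref{var} and $\sigma_j^2\leq n^2r_j(0)$,
\begin{equation}\label{rho}
 \sum_jp_ja_j^n\leq\frac1\rho\leq2\ee\sum_jp_j\Bigl(1+\frac n{\tau_j}\Bigr)\ee^{-n/\tau_j}.
\end{equation}
We shall also need a lower bound on $\tc$. Since $r(d)\geq a_*^{d-n}r(n)$ for $d\leq n$, Jensen's inequality gives $\rho\geq n^{-2}\sum_{k,k'}a_*^{|k-k'|-n}\geq a_*^{-n/2}$. Together with \eqref{var}, this yields
\begin{equation}\label{lower}
 \tc\geq\frac1n+\frac1{2\tau_*},\qquad \frac{\yc}\sigma\geq\sigma_*\tc\geq c\sqrt n .
\end{equation}
In the other direction, $\rho\leq r(0)/r(n)\leq(r(0)/r(1))^n$ and $r(1)/r(0)\geq N^{-1}\sum_ja_j$. So $\tc$ is bounded whenever the average coefficient stays away from zero.

\begin{Thm}\label{regimes}
Let $n\to\infty$, and suppose that $\tc$ is bounded.

{\rm(i)} If $y/\sigma\to\infty$ and $y/\yc\to0$, then $-\log\PP(S\geq y)\sim y^2/(2\sigma^2)$.

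{\rm(ii)} If $y/\yc\to\infty$, then $-\log\PP(S\geq y)\sim(y/n)\log\bigl(y/(nr(n))\bigr)$.

{\rm(iii)} If
\[
 \Delta:=\sum_{j=1}^Np_j\min(1,\tc\tau_j)\to0,
\]
then \eqref{sharp} holds for all $x>0$. Conversely, \eqref{sharp} for $x=1$ implies $\Delta\to0$.
\end{Thm}

\proofof{Theorem \ref{regimes}}
By \eqref{lower}, $y/\sigma\to\infty$ in all three parts. We may round $y$ up to an admissible value and, by Lemma \ref{cons}, study $I$.

Let $D:=|k-k'|$, where $(k,k')\in\{1,\dots,n\}^2$ is chosen with probability $r(|k-k'|)/\sigma^2$. By \eqref{Lambda}, for $u\geq0$,
\begin{equation}\label{g}
 1\leq\frac{2\Lambda(u)}{\sigma^2u^2}\leq\ee^u\,\EE(\ee^{uD})
 =\ee^u\Bigl(1+u\int_0^n\ee^{uv}\,\PP(D>v)\,\dd v\Bigr).
\end{equation}
We have $\sum_{m\geq d}(n-m)_+r_j(m)\leq a_j^d\sigma_j^2$. By Jensen's inequality and \eqref{rho}, it follows that
\begin{equation}\label{D}
 \PP(D>v)\leq2\sum_jp_ja_j^v\leq2\rho^{-v/n}\leq2\ee^{1-\tc v},\qquad0\leq v\leq n .
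\end{equation}

(i) By \eqref{g}, $I\leq y^2/(2\sigma^2)$. For $u=y/\sigma^2=o(\tc)$, \eqref{g} and \eqref{D} give $\Lambda(u)\sim\sigma^2u^2/2$. Hence $I\geq uy-\Lambda(u)\sim y^2/(2\sigma^2)$.

(ii) Put $K:=y/\yc$, $\zeta:=ny/\sigma^2=n\tc K$ and $A:=\log(y/(nr(n)))=\log(\rho\zeta)$. All three tend to infinity. Since $\Pi(n)\geq r(n)$, we have $y=\Lambda'(\theta)\geq nr(n)(\ee^{n\theta}-1)$, that is,
\begin{equation}\label{thetaup}
 n\theta\leq\log\Bigl(1+\frac y{nr(n)}\Bigr).
\end{equation}
Thus $I\leq\theta y\leq(1+o(1))Ay/n$.

For the lower bound fix $\varepsilon\in(0,1)$ and take $u:=(1-\varepsilon)A/n$. For $0\leq v\leq n$,
\[
 \ee^{uv}\rho^{-v/n}=\ee^{-\varepsilon Av/n}\zeta^{v/n}\leq\ee^{-\varepsilon Av/(2n)}\bigl(1+\zeta\ee^{-\varepsilon A/2}\bigr).
\]
So \eqref{g} and \eqref{D} give
\[
 \frac{\Lambda(u)}{uy}\leq\frac{5}{2\varepsilon}\,A\,\ee^{A/n}\Bigl(\frac1\zeta+\ee^{-\varepsilon A/2}\Bigr).
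\]
Clearly $A\ee^{A/n-\varepsilon A/2}\to0$. As $A\leq2n\tc+\log K$ and $n\tc\geq1$, we also have $A\ee^{A/n}/\zeta\leq\ee^{2\tc}(2+\log K)K^{1/n-1}\to0$. Therefore $I\geq(1-\varepsilon+o(1))Ay/n$.

(iii) Put $\Gamma(u):=\Lambda(u\tc)/(\sigma^2\tc^2)\geq u^2/2$. Then
\begin{equation}\label{leg}
 \frac{I}{\sigma^2\tc^2}=\sup_{u\geq0}\Bigl(\frac{uy}{\yc}-\Gamma(u)\Bigr),
\end{equation}
and the supremum is attained at $u=\theta/\tc$.

Suppose that $\Delta\to0$. Then $\tc\to0$, because $\tau_j>1$. By \eqref{D}, $\PP(\tc D>v)\leq2\sum_jp_j\ee^{-v/(\tc\tau_j)}\to0$ for $v>0$, and this probability is at most $2\ee^{1-v}$. Dominated convergence in \eqref{g} gives $\Gamma(u)\to u^2/2$ for $u<1$. Since $n/\tau_j\geq1/(\tc\tau_j)$, \eqref{rho} shows that $\rho\to\infty$. Keeping only the stays of length $n$, we get, for $u>1$,
\[
 \Gamma(u)\geq\frac{(\ee\rho)^u-1-u\log(\ee\rho)}{\rho\log^2(\ee\rho)}\to\infty .
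\]
As $\Gamma(u)/u$ is increasing, the maximizer is at most $1+o(1)$. So for $y/\yc\to x$ the supremum in \eqref{leg} tends to $\max_{u\leq1}(ux-u^2/2)=h(x)$, and moreover
\begin{equation}\label{argmax}
 \theta/\tc\to\min(x,1).
\end{equation}

Conversely, suppose that \eqref{leg} tends to $1/2$ while $y/\yc\to1$. Since
\[
 \Gamma(u)\geq\frac{u^2}2+\frac{u^3\tc\Lambda'''(0)}{6\sigma^2},
\]
the maximizer tends to $1$ and $\tc\Lambda'''(0)/\sigma^2\to0$. The Cauchy--Schwarz inequality, \eqref{count} and \eqref{var} give
\[
 \sum_\ell\ell^3\Pi_j(\ell)\geq\frac{\sigma_j^4}{nr_j(0)}\geq c\sigma_j^2\min(n,\tau_j).
\]
As $n\tc\geq1$, we conclude that $\Delta\leq C\tc\Lambda'''(0)/\sigma^2\to0$.
\proofend

\section{Large deviations for aggregation of randomized INAR(1) processes}
\label{RAND}

Now let $a_j=\alpha^{(j)}$, so that the quantities of Section \ref{FIX} are random, and put $\tau:=1/(1-\alpha)$. By $N,n\to\infty$ we mean an arbitrary non-random sequence of pairs in which both coordinates tend to infinity. We write $\simP$ if the ratio of the two sides tends to $1$ in probability.

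By the strong law of large numbers, $\tc$ is almost surely bounded. Hence Theorem \ref{regimes} applies almost surely, for every distribution of $\alpha$. Passing to almost surely convergent subsequences, we see that \eqref{sharp} holds in probability for all $x>0$ if and only if $\Delta\stoch0$.

\begin{Thm}\label{iff}
For an arbitrary distribution of $\alpha$ on $(0,1)$, the following are equivalent.

{\rm(i)} Whenever $N,n\to\infty$, \eqref{sharp} holds in probability for every $x>0$.

{\rm(ii)} The variable $\tau$ is unbounded and belongs to the domain of attraction of the normal law, that is, $U(v):=\EE(\tau^2\bone_{\{\tau\leq v\}})$ is slowly varying at infinity.

Under \eqref{dens}, these conditions hold if and only if $\beta\geq1$.
\end{Thm}

\proofof{Theorem \ref{iff}}
Put $w_j:=\tau_j\min(n,\tau_j)$ and
\[
 Q(v):=\frac{\sum_jw_j\bone_{\{\tau_j>v\}}}{\sum_jw_j}.
\]
By \eqref{var}, $p_j$ and $w_j/\sum_iw_i$ agree up to a factor $4\ee$.

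Assume (i). Choose $n=n(N)\geq N$ with $\PP(\tau_*>n)\to0$. By \eqref{lower}, $\Delta\geq p_*/2$ and $\Delta\geq1/(2\tau_*)$. The second inequality shows that $\tau$ is unbounded. The first shows that $\max_{j\leq N}\tau_j^2/\sum_{j\leq N}\tau_j^2\stoch0$. By O'Brien \cite{OBr}, the ratio of the maximum to the sum of i.i.d.\ positive variables tends to zero in probability if and only if their truncated mean is slowly varying. This gives (ii).

Assume (ii), and fix $\varepsilon\in(0,1)$. We claim that there are a non-random $m=m(N,n)\geq2$ and a constant $\varepsilon'>0$ such that $m/n\to0$ and
\begin{equation}\label{quant}
 \PP\bigl(Q(m)\geq\varepsilon',\ Q(\varepsilon m/3)\leq2\varepsilon\bigr)\to1 .
\end{equation}
On this event, \eqref{rho} gives $1/\rho\geq\varepsilon'\ee^{-2n/m}/(4\ee)$, so $\tc\leq3/m$ for large $N,n$. Then $\Delta\leq\varepsilon+4\ee Q(\varepsilon m/3)\leq(1+8\ee)\varepsilon$. Thus the claim implies (i).

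If $\EE(\tau^2)<\infty$, then $Q(v)\stoch\EE(\tau^2\bone_{\{\tau>v\}})/\EE(\tau^2)>0$ for every $v$, and a large constant $m$ satisfies \eqref{quant}.

Let $\EE(\tau^2)=\infty$. Slow variation of $U$ implies (see Feller \cite[Sections VIII.9 and XVII.5]{Fel}) that
\[
 v^2\PP(\tau>v)+v\,\EE(\tau\bone_{\{\tau>v\}})+v^{-2}\EE(\tau^4\bone_{\{\tau\leq v\}})=o(U(v)),
\]
and that there are $d_N\to\infty$ with $NU(d_N)\sim d_N^2$. If $v\to\infty$ and $v\leq d_N$, then $v^2/U(v)=O(N)$, and Chebyshev's inequality gives
\begin{equation}\label{wlln}
 \sum_{j\leq N}\tau_j^2\bone_{\{\tau_j\leq v\}}\simP NU(v).
\end{equation}
Put $V:=\min(n,d_N)$. If $V=d_N$, the probability that some $\tau_j$ exceeds $V$ tends to zero. If $V=n$, the $w_j$ with $\tau_j>V$ have total expectation $o(NU(V))$. Hence
\begin{equation}\label{sumw}
 \sum_{j\leq N}w_j\simP NU(V).
\end{equation}
Let $m:=\inf\{v:U(v)\geq(1-\varepsilon)U(V)\}$. Then $m\to\infty$. Slow variation gives $U(\varepsilon m/3)\sim U(m)\sim(1-\varepsilon)U(V)$, and therefore $m/V\to0$. By \eqref{wlln} and \eqref{sumw}, both $Q(m)$ and $Q(\varepsilon m/3)$ tend to $\varepsilon$ in probability. This proves \eqref{quant}.

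Finally, under \eqref{dens}, $U$ is bounded for $\beta>1$, satisfies $U(v)\sim\psi_1\log v$ for $\beta=1$, and is regularly varying with index $1-\beta$ for $\beta<1$.
\proofend

To make the exponents explicit, put
\[
 \kappa:=1/\tau_*=\min_{j\leq N}(1-\alpha^{(j)}),\qquad b:=N^{1/(1+\beta)}.
\]
Under \eqref{dens}, the two smallest of the numbers $b(1-\alpha^{(j)})$, $j\leq N$, converge jointly in distribution to the first two points of a Poisson process on $(0,\infty)$ with intensity $\psi_1v^\beta\,\dd v$. In particular, $b\kappa$ has a limit in distribution with values in $(0,\infty)$. For $\beta>0$ we also have $\EE(r(d))=O(Nd^{-\beta})$.

\begin{Lem}\label{rn}
Assume \eqref{dens} with $\beta>0$, and let $N,n\to\infty$. For every non-random $K\to\infty$,
\[
 \log(N/r(n))=n\kappa+\beta\log n+\oP(n\kappa+K).
\]
If $\liminf N/n^{1+\beta}>0$, then $\log(Nn^{-\beta}/r(n))=\OP(1)$.
\end{Lem}

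\proofof{Lemma \ref{rn}}
By passing to subsequences, it suffices to treat two cases.

Let $\liminf N/n^{1+\beta}>0$. Then $n\kappa=\OP(1)$, and $r(n)=\OP(Nn^{-\beta})$ by Markov's inequality. For fixed $v>0$, the number of $j\leq N$ with $\tau_j>n/v$ is binomial, with mean asymptotic to $\psi_1N(v/n)^{1+\beta}/(1+\beta)$. If $v$ is large, this number exceeds half its mean with probability close to $1$. For $n\geq2v$, each such unit contributes at least $\lambda n\ee^{-2v}/v$ to $r(n)$. This proves both assertions in the first case.

Let $b/n\to0$. Then $\lambda\tau_*a_*^n\leq r(n)\leq a_*^{n-b}r(b)$, where $r(b)=\OP(b)$ and $a_*^{-b}=\OP(1)$. Hence
\[
 \log(N/r(n))=-n\log a_*+\beta\log b+\OP(1).
\]
It remains to note that $-n\log a_*\simP n\kappa$ and $\log(n/b)=\oP(n\kappa)$.
\proofend

\begin{Thm}\label{explicit}
Assume \eqref{dens}, and let $N,n\to\infty$. If $\beta=1$, then
\[
 \sigma^2\simP\lambda\psi_1nN\log\min(N,n^2),\qquad \tc\simP\kappa+\frac{\log\log n}n .
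\]
If $\beta>1$, then
\[
 \sigma^2\simP\lambda nN\,\EE\Bigl(\frac{1+\alpha}{(1-\alpha)^2}\Bigr),\qquad
 \tc\simP\kappa+\frac{(\beta-1)\log n}n .
\]
In both cases \eqref{sharp} holds in probability with $\sigma^2$ and $\tc$ replaced by these expressions.
\end{Thm}

\proofof{Theorem \ref{explicit}}
For $\beta>1$, the formula for $\sigma^2$ follows from \eqref{var}, dominated convergence and the law of large numbers.

Let $\beta=1$. By \eqref{var}, the ratio $\sigma_j^2/(2\lambda nw_j)$ is at most $1$, and it tends to $1$ as $\tau_j\to\infty$ and $\tau_j/n\to0$. The proof of Theorem \ref{iff} shows that $Q(v)\stoch1$ and $Q(vn)\stoch0$ for every fixed $v>0$. So $\sigma^2\simP2\lambda nNU(V)$ by \eqref{sumw}, and $2U(V)\sim\psi_1\log\min(N,n^2)$.

Now apply Lemma \ref{rn} with $K=\log\log n$ to
\[
 n\tc=1+\log\frac{\sigma^2}{nN}-\log n+\log\frac N{r(n)} .
\]
For $\beta=1$, note that $\log\log\min(N,n^2)=\log\log n+O(1)$ if $N\geq n$, while both double logarithms are $\oP(n\kappa)$ if $N<n$. The last assertion follows from Theorem \ref{iff}, since the tail is monotone and $h$ is continuous.
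\proofend

For $\beta=1$, the two branches of $\sigma^2$ are the two normalizations found in \cite{NedPap}. We next consider deviations of the order of the total itself.

\begin{Thm}\label{macro}
Let $\tau$ be unbounded with $\EE(\tau)<\infty$, let $x>0$, and let $N,n\to\infty$. Then, almost surely, $\yc=o(nN)$ and
\[
 -\log\PP_\alpha(S\geq xnN)\sim xN\log(N/r(n)).
\]
Under \eqref{dens} with $\beta>0$,
\[
 -\log\PP_\alpha(S\geq xnN)\simP xN(n\kappa+\beta\log n).
\]
\end{Thm}

\proofof{Theorem \ref{macro}}
Put $\eta:=n^{-1}\log(r(0)/r(n))$. Almost surely, $r(0)/N\to\lambda\EE(\tau)$ and, for each $K\in\NN$,
\[
 r(K)/r(0)\to\epsilon_K:=\EE(\tau\alpha^K)/\EE(\tau).
\]
Since $\epsilon_K\to0$ and $r$ is decreasing, $n\eta\to\infty$. For each $a<1$, the units with $\alpha^{(j)}>a$ have a positive limiting share in $r(0)$, so $\limsup\eta\leq-\log a$. Thus $\eta\to0$.

We have $\tc\leq\eta+1/n\sim\eta$. Jensen's inequality gives $r(d)\leq r(0)\ee^{-\eta d}$ for $d\leq n$. For $d\geq K$ we take the geometric mean of this bound and $r(d)\leq r(K)$. Then
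\[
 \frac{\yc}{nr(0)}\leq2\tc\sum_{d=0}^n\frac{r(d)}{r(0)}
 \leq2\tc\biggl(K+\frac2\eta\sqrt{\frac{r(K)}{r(0)}}\,\biggr).
\]
The upper limit is at most $4\sqrt{\epsilon_K}$, so $\yc=o(nN)$. Now apply Theorem \ref{regimes}(ii) and Lemma \ref{rn}.
\proofend

Replace each unit by a stationary AR(1) process with coefficient $\alpha^{(j)}$ and centered Gaussian innovations of variance $\lambda(1+\alpha^{(j)})$. This preserves $r_j$, so the unconditional tail of the new aggregate is $\EE(\oPhi(y/\sigma))$. The next theorem shows that, after averaging over the coefficients, the two models have equivalent tails at all levels.

\begin{Thm}\label{annealed}
Suppose that $\PP(\tau>v)\geq v^{-K}$ for some $K$ and all large $v$, as is the case under \eqref{dens}. Then
\[
 \sup_{N\in\NN}\ \sup_{y\geq0}\ \biggl|\frac{\PP(S\geq y)}{\EE(\oPhi(y/\sigma))}-1\biggr|\to0
 \qquad\text{as }n\to\infty .
\]
\end{Thm}

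\proofof{Theorem \ref{annealed}}
Lemma \ref{cons}(i) holds along every sequence of models, hence uniformly in $N$ and the coefficients. So $\PP_\alpha(S\geq y)\sim\oPhi(y/\sigma)$ uniformly on the event $\{y\leq\sigma^{11/10}\}$. The complementary event is empty unless $y>(\lambda n)^{11/20}$. On it, both quantities are at most $\ee^{2-y/\sigma}\leq\exp(2-y^{1/11})$. For such $y$ and large $n$ this is negligible, because $\sigma^2\geq\tau_1$ gives $\EE(\oPhi(y/\sigma))\geq\oPhi(1)y^{-2K}$.
\proofend

\section{Condensation in the aggregate of randomized INAR(1) processes}
\label{COND}

Throughout this section we assume \eqref{dens} and let $N,n\to\infty$. Let $S^*$ be the contribution to $S$ of the unit with the largest coefficient. We say that $Y\to0$ \emph{given} $S\geq y$ if
\[
 \PP_\alpha\bigl(|Y|>\varepsilon\,\big|\,S\geq y\bigr)\stoch0\qquad\text{for all }\varepsilon>0 .
\]
In the proofs, $y$ is rounded up to an admissible value and $\theta$ is defined by \eqref{saddle}. Lemma \ref{cons}(iii) applies to $S^*$ and to $S_t$. So it suffices to find their means under $\PP_\theta$, up to $\oP(y)$.

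The first theorem explains the linear part of $h$ under slow growth: the other units absorb an excess of at most $\yc$, and the rest falls on a single unit.

\begin{Thm}\label{fraction}
Let $\beta\geq1$, $N=o((n/\log n)^{1+\beta})$ and $x>0$. Then, given $S\geq x\yc$,
\[
 \frac{S^*}{\yc}\to(x-1)_+,\qquad\frac{S-S^*}{\yc}\to\min(x,1).
\]
\end{Thm}

\proofof{Theorem \ref{fraction}}
By Theorems \ref{iff} and \ref{explicit}, $\Delta\stoch0$ and $\tc\simP\kappa$. Passing to a subsequence, we may assume that both hold almost surely. In particular $p_*\leq2\Delta\to0$.

Let $E_\delta$ be the event that $1/\tau_j\geq(1+3\delta)\kappa$ for all $j\ne*$. The Poisson limit shows that $\liminf\PP(E_\delta)\to1$ as $\delta\downarrow0$. So it suffices to fix $\delta$ and an outcome, and to argue along the indices at which $E_\delta$ occurs.

Define $\Lambda_\circ$ and $D_\circ$ as $\Lambda$ and $D$, but with the unit $*$ removed. By the first inequality in \eqref{D}, $\PP(\tc D_\circ>v)$ tends to zero for $v>0$ and is eventually at most $2\ee^{-(1+2\delta)v}$. Hence \eqref{g} gives
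\[
 \frac{\Lambda_\circ(u\tc)}{\sigma^2\tc^2}\to\frac{u^2}2,\qquad0\leq u\leq1+\delta .
\]
By convexity, the derivatives converge locally uniformly in $(0,1+\delta)$. Now \eqref{argmax} yields $\EE_\theta(S-S^*)/\yc=\Lambda_\circ'(\theta)/\yc\to\min(x,1)$, while $\EE_\theta(S)/\yc\to x$.
\proofend

For $\xi\in\RR$ and $t\in[0,1]$ define $f_\xi(t):=\int_0^t\ee^{\xi v}\,\dd v$ and
\[
 M(\xi):=\int_0^1f_\xi(v)f_\xi(1-v)\,\dd v,\qquad
 \Psi_\xi(t):=\frac1{M(\xi)}\int_0^tf_\xi(v)f_\xi(1-v)\,\dd v .
\]
The function $M$ is an increasing bijection from $\RR$ onto $(0,\infty)$. No $\Psi_\xi$ is linear, since its derivative vanishes at $0$ and $1$. For example, $\Psi_0(t)=3t^2-2t^3$.

\begin{Thm}\label{shape}
Let $\beta>0$, $x>0$, $t\in[0,1]$ and $\gamma:=2(1+\beta)/(2+\beta)$. The following convergences hold given $S\geq xnN$.

{\rm(i)} The ratio $S^*/(xnN)$ tends to $1$ if $N/n^{1+\beta}\to0$, and to $0$ if $N/n^{1+\beta}\to\infty$.

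{\rm(ii)} If $N/n^\gamma\to0$ or $N/n^\gamma\to\infty$, then $S_t/(xnN)\to t$.

{\rm(iii)} If $N/n^\gamma$ has a limit in $(0,\infty)$, then
\[
 \frac{S_t}{xnN}-\Psi_\xi(t)\to0,\qquad\text{where}\quad\xi:=M^{-1}\Bigl(\frac{xN}{\lambda\kappa n^2}\Bigr).
\]
\end{Thm}

Note that $N/(\kappa n^2)=(N/n^\gamma)^{2/\gamma}/(b\kappa)$. So in part (iii), $\xi$ converges in distribution to a finite random variable. For $\beta=1$ the exceptional growth rate is $N\asymp n^{4/3}$.

\medskip
\proofof{Theorem \ref{shape}}
We say that a stay $\omega$ carries the excess $m_\omega|\omega|(\ee^{\theta|\omega|}-1)$. These non-negative numbers add up to $y\sim xnN$. The contribution of $\omega$ to $\EE_\theta(S_t)$ is its excess, multiplied by the proportion of its time points that lie in $[1,nt]$.

Put $B:=\min(n,b)$ and $\epsilon_0:=\min(\beta,1)/2$. By \eqref{thetaup} and Lemma \ref{rn},
\begin{equation}\label{th}
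 \theta\leq(1+\oP(1))\Bigl(\kappa+\frac{\beta\log n}n\Bigr)=\OP\Bigl(\frac{\log B}B\Bigr).
\end{equation}
By \eqref{var},
\[
 \sigma^2\leq2\lambda n\min(n,\tau_*)^{1-\epsilon_0}\sum_j\tau_j^{1+\epsilon_0}=\OP(nNB^{1-\epsilon_0}).
\]
Hence the stays of length at most $L$ carry at most
\begin{equation}\label{short}
 \theta\ee^{\theta L}\sigma^2=y\,\ee^{\theta L}\,\OP(B^{-\epsilon_0}\log B).
\end{equation}
By passing to subsequences, it suffices to consider two cases.

\smallskip
\emph{Case 1: $\liminf N/n^{1+\beta}>0$.} Since $\gamma<1+\beta$, we have $N/n^\gamma\to\infty$. Here $B\asymp n$ and $n\theta\leq(\beta+\oP(1))\log n$. Put $\delta:=\epsilon_0/(2\beta)$ and fix $\varepsilon\in(0,1/2)$. By \eqref{short}, lengths up to $\delta n$ carry $\oP(y)$. By \eqref{count},
\[
 \sum_{\ell>\delta n}\ell\,\Pi(\ell)\leq2nr(\lfloor\delta n/2\rfloor)=\OP(yn^{-\beta}).
\]
So lengths in $(\delta n,(1-\varepsilon)n]$ carry at most $yn^{-\varepsilon\beta+\oP(1)}$. For any longer stay, the proportion of time points in $[1,nt]$ is $t+O(\varepsilon+1/n)$. Hence $\EE_\theta(S_t)/y\stoch t$, which is (ii).

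Suppose that $N/n^{1+\beta}\to\infty$. For $\ell<n$ we have $\Pi_*(\ell)\leq\lambda(2+n\kappa)=\OP(1)$, whereas $\Pi(\ell)\geq c\,\#\{j\leq N:\tau_j>n\}\stoch\infty$. Lemma \ref{rn} gives $\Pi_*(n)/\Pi(n)\leq\lambda\tau_*/r(n)=\OP((n/b)^\beta)$. Therefore $\EE_\theta(S^*)/y\leq\max_\ell\Pi_*(\ell)/\Pi(\ell)\stoch0$. This is the second half of (i).

\smallskip
\emph{Case 2: $b/n\to0$.} Now $B=b$, and $\theta b=\oP(\log b)$ by \eqref{th}. So for each fixed $K>1$, lengths up to $Kb$ carry $\oP(y)$ by \eqref{short}. Let $a_{**}$ be the second largest coefficient. For $\ell>Kb$, \eqref{Pi} gives
\[
 \sum_{j\ne*}\frac{\Pi_j(\ell)}{\Pi_*(\ell)}
 \leq\sum_{j\ne*}\frac{1-a_j}{\kappa}\Bigl(\frac{a_j}{a_*}\Bigr)^{Kb-1}
 \leq\Bigl(\frac{a_{**}}{a_*}\Bigr)^{(K-1)b}\,\frac{\sum_jb(1-a_j)a_j^{b-1}}{b\kappa\,a_*^{b-1}} .
\]
The last sum has bounded expectation by \eqref{dens}, so the last fraction is $\OP(1)$. Also, $b(a_*-a_{**})$ has a positive limit in distribution. Letting $K\to\infty$, we see that the units other than $*$ carry $\oP(y)$. This is the first half of (i).

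Let $X^*$ be the process of unit $*$. As $\lambda n\tau_*=\oP(y)$, we have shown that
\begin{equation}\label{reduce}
 \EE_\theta(S_t)=\sum_{k\leq nt}\EE_\theta(X_k^*)+\oP(y).
\end{equation}
Put $q:=a_*\ee^\theta$. Summing the tilted means of the stays that contain $k$, we obtain from Proposition \ref{rep} that
\[
 \EE_\theta(X^*_k)=\lambda\ee^\theta\kappa\,F(k)F(n+1-k),\qquad
 F(k):=\sum_{i=0}^{k-2}q^i+\tau_*q^{k-1}.
\]
Since $\theta\stoch0$, \eqref{reduce} with $t=1$ reads
\begin{equation}\label{balance}
 \frac1{n^3}\sum_{k=1}^nF(k)F(n+1-k)\simP\frac{xN}{\lambda\kappa n^2}.
\end{equation}
Regard $F$ as a function of $\xi':=n\log q$; it is increasing in $\xi'$. Because $\tau_*/n\stoch0$, we have $F(k)/n-f_{\xi'}(k/n)\stoch0$, uniformly in $k\leq n$ and in $\xi'$ from a compact set. So the left-hand side of \eqref{balance} approaches $M(\xi')$, uniformly on compact sets.

In the situation of (iii), it follows that $\xi'-\xi\stoch0$. Then \eqref{reduce} gives $\EE_\theta(S_t)/y-\Psi_\xi(t)\stoch0$, as required.

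If $N/n^\gamma\to0$, then \eqref{balance} forces $\xi'\stoch-\infty$. With $L:=1/(1-q)\geq\tau_*$,
\[
 F(k)=L-(L-\tau_*)q^{k-1}.
\]
If $N/n^\gamma\to\infty$, then \eqref{balance} forces $\xi'\stoch\infty$. With $L:=1/(q-1)$,
\[
 F(k)=q^{k-1}\bigl(\tau_*+L-Lq^{1-k}\bigr).
\]
Thus $F(k)F(n+1-k)$ is at most $L^2$ in the first situation, and at most $q^{n-1}(\tau_*+L)^2$ in the second. For every $\varepsilon>0$, its ratio to this bound tends to $1$ in probability, uniformly in $\varepsilon n\leq k\leq(1-\varepsilon)n$. By \eqref{reduce}, $\EE_\theta(S_t)/y\stoch t$, which proves (ii).
\proofend

\begin{thebibliography}{99}

\bibitem{BNP1} M. Barczy, F. Ned\'enyi and G. Pap. Iterated limits for aggregation of randomized INAR(1) processes with Poisson innovations. {\em J. Math. Anal. Appl.} 451:524--543, 2017. arXiv:1509.05149.

\bibitem{BNP2} M. Barczy, F. K. Ned\'enyi and G. Pap. On simultaneous limits for aggregation of stationary randomized INAR(1) processes with Poisson innovations. {\em Math. Slovaca} 71, 2021. arXiv:2001.07127.

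\bibitem{ChaSet} N. R. Chaganty and J. Sethuraman. Strong large deviation and local limit theorems. {\em Ann. Probab.} 21:1671--1690, 1993.

\bibitem{Dan} H. E. Daniels. Saddlepoint approximations in statistics. {\em Ann. Math. Statist.} 25:631--650, 1954.

\bibitem{Duf} N. G. Duffield. Queueing at large resources driven by long-tailed $M/G/\infty$-modulated processes. {\em Queueing Systems} 28:245--266, 1998.

\bibitem{Eva} M. R. Evans. Bose--Einstein condensation in disordered exclusion models and relation to traffic flow. {\em Europhys. Lett.} 36:13--18, 1996.

\bibitem{Fel} W. Feller. {\em An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

\bibitem{Gra} C. W. J. Granger. Long memory relationships and the aggregation of dynamic models. {\em J. Econometrics} 14:227--238, 1980.

\bibitem{Jen} J. L. Jensen. {\em Saddlepoint Approximations}. Oxford University Press, 1995.

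\bibitem{KruFer} J. Krug and P. A. Ferrari. Phase transitions in driven diffusive systems with random rates. {\em J. Phys. A} 29:L465--L471, 1996.

\bibitem{NedPap} F. Ned\'enyi and G. Pap. Iterated scaling limits for aggregation of random coefficient AR(1) and INAR(1) processes. {\em Statist. Probab. Lett.} 118:16--23, 2016. arXiv:1601.04679.

\bibitem{NesNem} Yu. Nesterov and A. Nemirovskii. {\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{OBr} G. L. O'Brien. A limit theorem for sample maxima and heavy branches in Galton--Watson trees. {\em J. Appl. Probab.} 17:539--545, 1980.

\bibitem{ParMak} M. Parulekar and A. M. Makowski. Tail probabilities for $M/G/\infty$ input processes (I): preliminary asymptotics. {\em Queueing Systems} 27:271--296, 1997.

\bibitem{PilSkoSur} V. Pilipauskait\.e, V. Skorniakov and D. Surgailis. Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes with infinite variance. {\em Adv. Appl. Probab.} 52:237--265, 2020. arXiv:1901.05380.

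\bibitem{PilSur} V. Pilipauskait\.e and D. Surgailis. Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes. {\em Stochastic Process. Appl.} 124:1011--1035, 2014. arXiv:1310.5257.

\bibitem{Rob} P. M. Robinson. Statistical inference for a random coefficient autoregressive model. {\em Scand. J. Statist.} 5:163--168, 1978.

\bibitem{YuWanChe} S. Yu, D. Wang and X. Chen. Large and moderate deviations for the total population arising from a sub-critical Galton--Watson process with immigration. {\em J. Theoret. Probab.} 31:41--67, 2018.

\end{thebibliography}

\end{document}
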